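# Minimum Cost Flows in Subcubic Time with Large Costs and Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimum cost flow problem when both the costs and the capacities are long integers. Scaling and interior point algorithms pay for every bit of such numbers, and the best published strongly polynomial bound is $O(n^4\log n)$ on dense graphs with $n$ vertices.

We give a randomized algorithm that solves the problem exactly, on any graph without parallel arcs, in $O(n^{2.93}\log\log C)$ expected arithmetic operations. Here $C$ bounds the absolute values of the integer costs, and the integer capacities are arbitrary. The bound is not strongly polynomial, but it is truly subcubic whenever the costs have at most $2^{n^{0.07}}$ bits. The algorithm is a form of cost scaling that performs a whole block of scales at once. Most of its work is done on sparse networks.

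**Keywords and phrases** minimum cost flow, cost scaling, arithmetic complexity, dense graphs

## 1 Introduction

In the *minimum cost flow (MCF)* problem we are given a directed graph with $n$ vertices and $m$ arcs. The arcs have integer capacities of at most $U$ and integer costs of absolute value at most $C\ge 4$, and we seek a cheapest circulation. We use the model of strongly polynomial algorithms: an arithmetic operation or comparison takes one step, and all numbers must have size polynomial in the size of the input.

The cost scaling algorithm of Goldberg and Tarjan [9] performs $O(\log (nC))$ scales, each in $\tilde O(nm)$ time. Goldberg, Kaplan, Hed and Tarjan [8] showed that with unit capacities a scale takes only $O(\min(m^{1/2},n^{2/3})m)$ time. So for unit capacities and short costs, cost scaling is subcubic even on dense graphs.

The case of short numbers is now well understood. Chen et al. [4] obtained a bound of $m^{1+o(1)}\log U\log C$, and a recent preprint [18] obtains $m\log^{O(1)}(nUC)$. There is also a combinatorial $n^{2+o(1)}$ time algorithm for polynomially bounded data [10].

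Much less is known for long numbers. If costs and capacities have $n$ bits, none of these bounds is subcubic on dense graphs. Tardos [17] gave the first algorithm whose running time does not depend on the numbers. The best published bound of this kind is Orlin's $O(m\log n\,(m+n\log n))$ [15]. Shortest paths with arbitrary lengths can now be found in almost-linear time [11], but even for maximum flow the published strongly polynomial bound is $O(nm)$; see [6].

In this paper we show that a subcubic bound needs neither small capacities nor short costs.

▶ **Theorem 1.** *For every fixed $\xi>0$ there is a Las Vegas algorithm that solves MCF on graphs without parallel arcs in $O(n^{41/14+\xi}\log\log C)$ expected operations, for any $U$.*

Note that $41/14<2.93$. The factor $\log\log C$ comes from a binary search over exponents, which we were unable to remove.

The proof has three parts.

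- Section 3 divides the cost scales into $\tilde O(n^{6/7})$ *blocks*. In each block it partitions the vertices into groups. Apart from about $n^{1/7}$ unknown *special* vertices, the potentials in each group move together.
- Section 4 is the main part. It solves a block in about $n^{29/14}$ time by searching for the special vertices. It tests each candidate solution on a sparse network, and uses the way in which the test fails to locate a special vertex.
- Section 5 provides the subroutine used throughout: an almost-linear time algorithm for small costs and arbitrary capacities. We know of no published statement of this, so we derive it from the data structures of [3] and [13].

We use the notions of $\epsilon$-optimality and arc fixing from [9, 17]. The sampling arguments of Section 3 follow Karger, Klein and Tarjan [12]. Section 4 repeatedly enlarges a small subproblem by elements that witness its failure, in the manner of Clarkson [5].

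## 2 Definitions and Notation

A *network* is a directed multigraph with supplies on its vertices. Each edge $e$ has a cost $c(e)$ and a capacity $u(e)$, which may be infinite. A *pseudoflow* satisfies $0\le f\le u$. A *flow* is a pseudoflow whose net outflow at each vertex equals the supply. An edge $(v,w)$ gives a *residual arc* $(v,w)$ of cost $c(e)$ if $f(e)<u(e)$, and a residual arc $(w,v)$ of cost $-c(e)$ if $f(e)>0$.

A flow is *basic* if the edges that are strictly between their bounds form a forest. To *freeze* an edge at a value is to delete it and adjust the supplies of its ends accordingly. For flows $f$ and $f'$, the difference $f'-f$ decomposes into simple cycles that are residual for $f$ and whose reversals are residual for $f'$.

For a potential $p$ let $c_p(v,w)=c(v,w)-p(v)+p(w)$. A flow is *$\epsilon$-optimal for $p$* if all its residual arcs have $c_p\ge-\epsilon$. We call $p$ *$\epsilon$-optimal* if such a flow exists, and we write $\mathrm{err}(p)$ for the least such $\epsilon\ge0$. We write $\|p\|=\max p-\min p$. The notation $O^*(T)$ means $O(Tn^\xi)$, where the constant $\xi>0$ can be chosen arbitrarily small. We assume that $n$ is sufficiently large.

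▶ **Theorem 2.** *Consider a network with $m$ edges, integer costs of absolute value $m^{O(1)}$, and arbitrary rational capacities and supplies. If it has an optimal flow, then for every fixed $\xi>0$ a basic optimal flow can be found in $O(m^{1+\xi})$ expected time.*

We prove this in Section 5. It lets us test a network for feasibility. Hence we can compute $\mathrm{err}(p)$ in $O^*(m)$ time by binary search over the values $|c_p(e)|$.

A network is *nondegenerate* if it has a flow, its finite capacities are integers, and no nonempty proper subset of its vertices has an integer total supply.

▶ **Lemma 3.** *In a nondegenerate network, $\|p-q\|\le n(\mathrm{err}(p)+\mathrm{err}(q))$.*

**Proof.** Let $f$ and $f'$ be flows that attain $\mathrm{err}(p)$ and $\mathrm{err}(q)$. Consider a gap of size $y$ between consecutive values of $q-p$, and let $S$ be the set of vertices above the gap. Both flows send the same non-integer amount out of $S$.

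If they agree on all edges of the cut, then one of these edges is strictly between its bounds. Otherwise $f'$ sends less out of $S$ than $f$ on some edge. In both cases some arc $a$ leaving $S$ is residual for $f'$ while its reversal is residual for $f$. So $-\mathrm{err}(q)\le c_q(a)\le c_p(a)-y\le \mathrm{err}(p)-y$. ◀

A nondegenerate network with an optimal flow therefore has a unique optimal potential $p^*$, up to an additive constant. Moreover $\mathrm{err}(p)\le\|p-p^*\|\le n\,\mathrm{err}(p)$. The *slack* of an edge is $s(e)=|c_{p^*}(e)|$, and we let $E_\tau=\{e: s(e)\le\tau\}$. The set $E_0$ connects all the vertices.

▶ **Lemma 4.** *Let $p$ be $\epsilon$-optimal in a network that has an optimal flow, and let $\epsilon/n^{O(1)}\le \epsilon'\le\epsilon$. In $O^*(m+n)$ expected time we can find a basic flow that is $\epsilon'$-optimal for some potential and $3n\epsilon$-optimal for $p$. In a nondegenerate network we can also find that potential.*

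**Proof.** Round $c_p$ up to multiples of $\epsilon'$, and call the result $c'$. A flow $f$ that is $\epsilon$-optimal for $p$ has $c'\ge-2\epsilon$ on its residual arcs. Every $c'$-optimal flow $f'$ agrees with $f$ on the edges with $|c'|>2n\epsilon$, since otherwise $f-f'$ would contain a negative cycle.

Freeze these edges at the bounds given by their signs, and apply Theorem 2 to the rest. In a nondegenerate network the edges strictly between their bounds form a spanning tree, which determines the potential. ◀

A *scale* is an application of Lemma 4 with $\epsilon=\mathrm{err}(p)$ and $\epsilon'=\epsilon/2$.

We prepare the input as follows. We remove antiparallel arcs by splitting vertices. If there are now $n'$ vertices, we give each a supply of $1/(n'+1)$ and an edge of cost 0 and capacity 1 to a new vertex, which absorbs all the supply. The resulting network is nondegenerate, and its underlying undirected graph is simple.

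The supply of every set has changed by less than 1. So, by the cut condition for feasibility, an $\epsilon$-optimal potential remains $\epsilon$-optimal when we remove the supplies. For $\epsilon<1/n$, one feasibility computation then gives an optimal circulation. It therefore suffices to find $p$ with $\mathrm{err}(p)<1/n$. In Sections 3 and 4 we let $n$ be twice the number of vertices of the prepared network, which leaves room for auxiliary vertices.

## 3 Block Framework

Let $\rho=\lceil n^{1/7}\rceil$, and let $R=\Theta(\rho\log n)$ with a sufficiently large constant.

A *grouped network* is a simple nondegenerate network $G$ together with a reference potential $p_0$ and disjoint vertex sets called *groups*. Each group has more than $R$ vertices, and some vertices may belong to no group. For each group we add a new vertex of supply zero, called its *hub*. We write $h(v)$ for the hub of the group of $v$. The potential $p_0$ is defined on the hubs as well.

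A *link* is an edge $(v,h(v))$ or $(h(v),v)$ of cost zero and infinite capacity. Let $A$ be a set with at most $R$ vertices from each group, and let $L$ be a set of links. The *restricted network* $G[A,L]$ is obtained by adding the hubs and $L$, contracting every grouped vertex outside $A$ into its hub, and discarding loops. Each of its vertices contains a vertex of $G$, so it is nondegenerate.

Given $\theta>0$, an edge is *inner* if its ends are in the same group and $|c(e)|\le3\theta$. A function *has $k$ values up to $\theta$* if its domain splits into $k$ classes, on each of which it varies by at most $\theta$. The grouped network is *$\theta$-good* if $p^*$ can be extended to the hubs so that the following hold.

- **(G1)** All but at most $\rho$ grouped vertices satisfy $|p^*(v)-p^*(h(v))|\le\theta$. We call the exceptions *special*.
- **(G2)** All but $\tilde O(n\rho)$ edges are inner.
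- **(G3)** For all $A$ and $L$, the optimal potential of $G[A,L]$ minus $p_0$ has $\tilde O(\rho^2\sqrt n)$ values up to $2n\theta$. A contracted vertex takes the value of $p_0$ at its hub.

Section 4 proves the following lemma.

▶ **Lemma 5.** *There are a constant $c_0$ and a procedure* `attempt` *that runs in $O^*(n^{29/14})$ time with the following property. On a $\theta$-good network it returns, with probability at least $1/2$, a potential $p$ with $\|p-p^*\|\le\theta n^{c_0\sqrt\rho}$ on the vertices of $G$.*

Algorithm 1 gives the outer loop. We call one of its iterations a *block*. A value $\theta$ *succeeds* if either the current potential, or the result of one of $\Theta(\log n)$ runs of `attempt`, has $\mathrm{err}\le\theta n^{c_0\sqrt\rho}$.

**Algorithm 1** Cost scaling by blocks.

```
p ← 0
while err(p) ≥ 1/n do
    form a grouped network from p                        (Section 3.2)
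    by binary search, find a power of two θ ≥ 1 that succeeds
        and such that θ = 1 or θ/2 does not succeed
    p ← the better of p and the potential found for θ
    perform scales until err(p) ≤ θ/(10n⁴)
end while
```

### 3.1 Potentials with Few Values

We first show how to solve a restricted network quickly. In this subsection all networks are nondegenerate and have at most $n^2$ edges.

▶ **Lemma 6.** *Given $p$ with $\epsilon=\mathrm{err}(p)>0$, in $\tilde O(m)$ time we can find $\tau\in[2n\epsilon,4n^3\epsilon]$ such that $E_\tau=\{e:|c_p(e)|\le\tau\}$.*

**Proof.** Each $|c_p(e)|$ is within $n\epsilon$ of $s(e)$. Among the $m+1$ numbers $2n\epsilon,5n\epsilon,8n\epsilon,\dots$, one is at distance more than $n\epsilon$ from every $|c_p(e)|$. ◀

Give the edges independent uniform priorities in $[0,1]$. An edge is *critical* if, for some $\tau$, it belongs to the spanning forest of $E_\tau$ of minimum priority.

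▶ **Lemma 7.** *After any fixed contraction to $k$ vertices, the expected number of critical edges is $O(k\log n)$.*

**Proof.** Reveal the priorities in order of increasing slack. Fix $y\le1/2$. Call an edge *open* if its ends are not connected by earlier edges of priority below $y$.

Fewer than $k$ open edges have priority below $y$, and an open edge is equally likely to have priority in $[y,2y)$. A critical edge with priority in $[y,2y)$ must be open, so the expected number of these is below $k$. We sum over $y=1/2,1/4,\dots$ down to $1/n^2$. The expected number of edges of smaller priority is $O(1)$. ◀

▶ **Lemma 8.** *Suppose that $p^*-p_0$ has $k$ values up to $\theta\ge0$. Given $p_0$ and $\theta$, we can find $p$ with $\mathrm{err}(p)\le\theta$ in $O^*(k(m+n))$ expected time.*

**Proof.** Choose priorities, start with $p=p_0$, and repeat the following steps while $\epsilon=\mathrm{err}(p)>\theta$.

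1. Find $E_\tau$ by Lemma 6.
2. Sort the vertices by $p-p_0$, and cut the list into *clusters* at the gaps that exceed $2n\epsilon$.
3. Contract the clusters and find the spanning tree $T$ of $E_\tau$ of minimum priority. Let $q$ be a potential such that $q-p_0$ is constant on each cluster and $c_q=0$ on $T$.
4. Replace $p$ by the better of $p$ and $q$, and perform $\lceil\log_2(16n^5)\rceil$ scales.

Consider the $k$ classes of $p^*-p_0$. We define two kinds of *events*. The first are the gaps larger than $\theta$ between consecutive values of $p^*-p_0$. The second are the slacks of the edges that are critical when the classes are contracted. There are fewer than $k$ events of the first kind, and an expected $O(k\log n)$ of the second. In an iteration, let $\beta$ be the maximum of $\theta$ and of all events that are at most $4n^3\epsilon$.

Since $\|p-p^*\|\le n\epsilon$, every class lies within one cluster. Further contraction only removes edges from a minimum spanning tree. So the edges of $T$ are critical and have slack at most $\beta$. Every gap of $p^*-p_0$ within the range of a cluster is at most $3n\epsilon$, and hence at most $\beta$. It follows that $\|q-p^*\|\le2n^2\beta$.

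After step 4 we have $4n^3\mathrm{err}(p)\le\beta/2$. So each iteration either is the last or moves past an event. ◀

### 3.2 Forming Groups

Before the first block we make three random choices. We number the vertices in random order, give the edges priorities, and give each edge a uniform label $y(e)\in\{1,\dots,n\rho\}$.

For a threshold $\tau$, the *anchor* of $v$ is its lowest numbered neighbor in $E_\tau$, and the edge to it is the *anchor edge* of $v$. For $e\in E_\tau$, let $i_\tau(e)$ be the larger of the numbers of the anchors of its two ends. We call $e$ *sampled* if $y(e)\le i_\tau(e)$. The *skeleton* consists of the sampled edges and the anchor edges of their ends.

A block forms its grouped network as follows, in $\tilde O(n^2)$ time.

1. Find $\tau$ by Lemma 6. Freeze the edges outside $E_\tau$ at the bounds given by the signs of $c_p$. This does not change $p^*$.
2. Put two vertices in the same group if their anchors lie in the same component of the skeleton. Discard the groups with at most $R$ vertices.
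3. Choose a root and a spanning tree in each component of the skeleton. Let $o(v)$ be the cost of the walk that goes from $v$ to its anchor and then along the tree to the root.
4. Let $p_T$ be a potential that gives zero reduced cost to the spanning tree of $E_\tau$ of minimum priority.
5. Replace the costs by $c_o$. Let $p_0=p_T-o$ on the vertices, and give each hub the value of $p_T$ at the corresponding root.

With the new costs the optimal potential is $p^*-o$. We extend it by giving each hub the value of the original $p^*$ at the corresponding root. We add $o$ back to the output of `attempt`.

For the analysis we give each edge a *weight*, which is the sum of the following terms:

- $1/n$;
- $1/\sqrt n$ if it is among the $\lceil\sqrt n\rceil$ edges of least slack at one of its ends;
- $1$ if it is critical, or is an anchor edge for some $\tau$;
- $\rho$ if it is in the skeleton for some $\tau$.

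▶ **Lemma 9.** *With probability at least $3/4$, the total weight is $\tilde O(n)$ and the following hold for all $\tau$.*

1. *Every vertex with at least $\sqrt n$ neighbors in $E_\tau$ has an anchor with number $O(\sqrt n\log n)$.*
2. *Only $O(n\rho\log^2n)$ edges of $E_\tau$ have ends whose anchors lie in different components of the skeleton.*

**Proof.** List the edges at a vertex by increasing slack. Its anchors are record minima of a random sequence, so with high probability it has $O(\log n)$ anchor edges over all $\tau$. The expected minimum number among its first $k$ neighbors is $O(n/k)$. So the expectation of $\sum_e i_{s(e)}(e)$ is $O(n^2\log n)$.

An edge that is sampled for some $\tau$ has $y(e)\le i_{s(e)}(e)$. The expected number of such edges is therefore $O(n\log n/\rho)$. Together with Lemma 7 and Markov's inequality, this bounds the total weight.

There are at most $n^2$ different sets $E_\tau$, so (1) follows from a union bound.

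For (2), fix the numbering, a threshold $\tau$ and an integer $k\ge 0$. Consider the edges with $2^k\le i_\tau(e)<2^{k+1}$. Their anchors are among the first $2^{k+1}$ vertices, which have at most $n^{2^{k+1}}$ partitions. Suppose that a partition separates the two anchors of more than $7n\rho\ln n$ of these edges. The probability that none of these edges is sampled is at most $n^{-7\cdot2^k}$. The skeleton connects the two anchors of every sampled edge, so with high probability it induces no such partition. We take a union bound over $\tau$ and $k$, and sum over $k$. ◀

Assume from now on that the conclusions of Lemma 9 hold. For a block with threshold $\tau$, let $\beta\ge0$ be the least number such that the edges with slack in $(\beta,\tau]$ have total weight below $\rho$. We call these edges *loose*.

▶ **Lemma 10.** *The grouped network is $\theta$-good for every positive $\theta\ge n\beta$.*

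**Proof.** No skeleton edge is loose. We give an edge a separate unit of weight for each end that it can anchor, which changes the total weight by at most a factor of two. Then fewer than $\rho$ vertices have a loose anchor edge. For any other vertex, the walk that defines $o(v)$ has at most $n$ edges, each of slack at most $\beta$. This proves (G1).

An edge within a group is inner unless it is loose or has a special end. There are at most $2n\rho$ such edges. The discarded groups contain at most $nR$ edges, and Lemma 9 bounds the number of edges between groups. This proves (G2).

For (G3), let $q$ be the optimal potential of $G[A,L]$. Take a spanning tree of $G[A,L]$ on which $c_q=0$. Undo the contraction, joining each contracted vertex to its hub by an edge of cost zero. Across an edge of the resulting tree, $q-p^*$ changes by $|c_{p^*}|$. This is at most $\theta$, with three kinds of exceptions.

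- There are at most $\rho$ edges that join a special vertex to its hub.
- There are at most $\rho\sqrt n$ loose edges with an end of degree below $\sqrt n$ in $E_\tau$.
- There are loose edges whose ends both have degree at least $\sqrt n$. By Lemma 9, such vertices lie in $\tilde O(\sqrt n)$ groups, counting the discarded ones. Each of these groups yields at most $R+1$ vertices of $G[A,L]$. So the tree has $\tilde O(\rho\sqrt n)$ such edges.

Hence $q-p^*$ has $\tilde O(\rho\sqrt n)$ values up to $n\theta$. Fewer than $\rho$ edges of the tree that defines $p_T$ are loose, so $p^*-p_0$ has $\rho$ values up to $\theta$. Intersecting the two partitions gives (G3). ◀

**Proof of Theorem 1.** If $\log\log C>n$, we apply Lemma 8 with $k=n$ and $\theta=0$, which takes $O^*(n^3)$ time. Otherwise we run Algorithm 1.

Since $\mathrm{err}(p)\le C$, each binary search has $O(\log\log C)$ steps. By Lemmas 5 and 10, with high probability every tested $\theta\ge n\beta$ succeeds. So each search ends with $\theta=1$ or with $\theta<2n\beta$. In the first case the algorithm stops after this block.

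In the second case $\beta>0$, so the edges with slack in $[\beta,\tau]$ have weight at least $\rho$. The threshold of the next block is at most $4n^3\theta/(10n^4)<\beta$. So these intervals are disjoint, and there are $\tilde O(n/\rho)$ blocks.

A block performs $O(\sqrt\rho\log n)$ scales, which take $O^*(n^{29/14})$ time. The total time is therefore $O^*(n^{6/7}\cdot n^{29/14}\log\log C)$ with constant probability. If this limit is exceeded, we restart. The output is always correct because the algorithm computes $\mathrm{err}(p)$. ◀

## 4 Activation Framework

We now describe `attempt`, and analyze it on a $\theta$-good network $G$. On other networks we rely only on a time limit, and we abandon the run if a subproblem has no solution.

The procedure maintains a set $A$ of *active* vertices. The other grouped vertices are *passive*. It works in *rounds*. A round solves the restricted network and then tests the resulting potential. If the test fails by a large enough amount, the round activates at most one vertex in each group.

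The tests are sparse because they are made relative to a pseudoflow $x$ that is close to a nearly optimal flow. Every round multiplies the error of that flow by a polynomial factor. We therefore divide the rounds into *phases* of $\lceil\sqrt\rho\rceil$ rounds, and keep only $A$ from one phase to the next.

Within a phase we maintain the following.

- A set $L$ of links. We write $G^+$ for $G$ together with the hubs and $L$.
- A pseudoflow $x$ in $G^+$.
- A set $Z$ of inner edges with passive ends, on each of which $x$ is at a bound.
- Numbers $\alpha>0$ and $D$, and an integer $j$.

The *load* of a vector $y$ on the edges is the maximum, over the vertices $v$ of $G$, of $\sum_{e\ni v}|y(e)|$. The following holds at the start of every round.

**Invariant.** *There is a flow $f$ in $G^+$ that is $D$-optimal for $p^*$ and such that $f-x$ has load at most $\alpha$.*

The algorithm does not know $f$. A phase starts with $L=\emptyset$, $x=0$, $D=2n\theta$ and $j=1$. It sets $\alpha$ to the total capacity, and $Z$ to the set of all inner edges with passive ends. An optimal flow of $G$ then satisfies the invariant.

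An edge of $Z$ has exactly one residual arc with respect to $x$, of capacity $u(e)$. We identify the edge with this arc. It is *heavy* if $u(e)>\alpha$. Let $t=161\rho^4$. An arc $(v,w)$ of $Z$ is *minor* if it is neither among the $t$ largest arcs of $Z$ leaving $v$ nor among the $t$ largest entering $w$. At most $2nt$ arcs of $Z$ are not minor.

In a round we put $D'=16D$, $\Lambda=4nD'$ and $\delta=\alpha/(80\rho^2)$. The *penalty edges* of a passive vertex $v$ are $(v,h(v))$ and $(h(v),v)$, each of cost $\Lambda$. We use two test networks, both derived from $G^+$.

**The coarse network.** Freeze all minor edges at $x$. Give each passive vertex $v$ two *bundle edges* of cost zero. The edge $(v,h(v))$ has the total capacity of the minor arcs leaving $v$. The edge $(h(v),v)$ has the total capacity of the minor arcs entering $v$. Add penalty edges of infinite capacity.

**The fine network.** Freeze the heavy minor edges at $x$. Among the other edges of $Z$, *select* those of capacity above $\delta/n^2$, and also the next $j$ in decreasing order of capacity. Freeze the remaining minor edges at $x$, and call them *light*. Their total capacity $\lambda$ is at most $\delta$. Add penalty edges of capacity $8\rho\delta$.

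To *probe* a test network is to find a basic flow $\hat g$ in it that is $D'$-optimal for some potential. We do this by Lemma 4, starting from the potential of the restricted network. The *violation* $a$ is the maximum, over the groups, of the total flow of $\hat g$ on the penalty edges of the group.

The operation `activate` picks one vertex from each group with positive penalty flow, with probability proportional to the flow on its penalty edges. It adds these vertices to $A$, removes their edges from $Z$, and sets $j=1$.

**Algorithm 2** The procedure `attempt`.

```
A ← ∅
for i = 0, …, R−1 do
    if ⌈√ρ⌉ divides i then start a phase
    add the link (v,h(v)) for every v with at least t heavy outgoing arcs
    add the link (h(v),v) for every v with at least t heavy incoming arcs
    p ← a potential with err(p) ≤ 2nθ in G[A,L]               (Lemma 8)
    probe the coarse network
    if a ≥ 6δ then ACTIVATE
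    else
        probe the fine network
        if a = 0 and λ = 0 then return p
        x ← ĝ on the unfrozen edges of G⁺
        remove from Z the edges that are strictly between their bounds
        α ← min(α/2, 2ρa + 5λ)
        if a ≥ 12λ then ACTIVATE else j ← 2j
    end if
    D ← 32nD
end for
```

We regard $p$ as a potential on $G^+$ with $p(v)=p(h(v))$ for every passive $v$.

### 4.1 Probes

Write $c^*$ for $c_{p^*}$. To *reroute* an arc $(v,w)$ of $Z$ is to move the amount that $f-x$ sends along it to the path $v\to h\to w$, where $h$ is the hub of its group. In the next two lemmas, $c^*(v,h)$ and $c^*(h,w)$ refer to edges of cost zero.

▶ **Lemma 11.** *Let $f$ be $B$-optimal for $p^*$, where $B\ge4\theta$, and let $f-x$ have load at most $\alpha$. Call an arc of $Z$ large if its capacity exceeds $\alpha/(t-\rho)$.*

1. *If $t$ large arcs leave $v$, then $c^*(v,h)\ge-2B$. If $t$ large arcs enter $w$, then $c^*(h,w)\ge-2B$.*
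2. *If $(v,w)$ is large and minor, and $f-x$ is nonzero on it, then $c^*(v,h)\le4B$ and $c^*(h,w)\le4B$.*

**Proof.** The graph is simple, so at least $t-\rho$ of the $t$ arcs leaving $v$ enter vertices that are not special. By the bound on the load, one of them, say $(v,v')$, is residual for $f$. Then $c^*(v,v')\ge-B$, $|c(v,v')|\le3\theta$ and $|p^*(v')-p^*(h)|\le\theta$. So $c^*(v,h)\ge-B-4\theta\ge-2B$. The argument for $w$ is symmetric.

In (2), the arc $(w,v)$ is residual for $f$. So $c^*(v,h)+c^*(h,w)\le B+3\theta\le 2B$. Since the arc is large and minor, (1) applies to both terms. ◀

Heavy arcs are large, and every heavy minor arc has both its links once the round has added links. Reroute all heavy minor arcs onto these links. This does not increase the load. So by Lemma 11 we may assume for the rest of the round that

$$f \text{ is } 4D\text{-optimal for } p^*\text{, and } f=x\text{ on the heavy minor edges.}$$

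Let $g$ be a flow in a test network. A residual arc of $g$ is *defective* if it is the reversal of a penalty edge, or if it belongs to another edge and has $c^*<-D'$. The *defect* of $g$ is the total residual capacity of its defective arcs.

We obtain a flow $g_1$ in the coarse network from $f$ by rerouting the minor arcs onto the bundle edges. We obtain a flow $g_2$ in the fine network from $f$ by rerouting the light arcs onto the penalty edges.

▶ **Lemma 12.** *The defect of $g_1$ is at most $\delta$, and the defect of $g_2$ is at most $2\lambda$.*

**Proof.** The claim for $g_2$ is immediate. For $g_1$, only bundle edges can give defective arcs. View a minor arc $(v,w)$ as contributing a part of its own capacity to each of the bundles $(v,h)$ and $(h,w)$. These two parts are residual in the same directions as $(v,w)$ is for $f$.

If the arc is large, then Lemma 11 with $B=4D$ shows that its parts contribute no defect. If $w$ is not special, then $|c^*(h,w)|\le\theta$ and $|c^*(v,h)-c^*(v,w)|\le4\theta$, so again they contribute none. The same holds if $v$ is not special.

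At most $\rho^2$ arcs remain, each of capacity at most $\alpha/(t-\rho)$. So the defect is at most $2\rho^2\alpha/(t-\rho)\le\delta$. ◀

Let $g$ be a flow of defect at most $d$, and let $\hat g$ be the result of a probe. Decompose $\hat g-g$ into simple cycles. A cycle is *marked* if it contains a defective arc or a penalty edge of a special vertex. Let $W$ be the total amount on the marked cycles. Let $\sigma$ be the total flow of $\hat g$ on the penalty edges of special vertices.

▶ **Lemma 13.** *The following hold.*

1. *An unmarked cycle contains no penalty edge, and all its arcs have $-D'\le c^*\le2nD'$.*
2. *$W\le\sigma+d$ and $\sigma\le\rho a$.*
3. *If $a>0$ and $a\ge6d$, then* `activate` *picks a special vertex with probability at least $1/5$.*

**Proof.** The reversal of each cycle is residual for $\hat g$, so the cycle has cost at most $nD'$. All arcs of an unmarked cycle have $c^*\ge-D'$, so each has $c^*\le2nD'$. A penalty edge of a vertex that is not special has $c^*\ge\Lambda-\theta>2nD'$. This proves (1).

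Part (2) follows from the definitions, because the special vertices lie in at most $\rho$ groups.

A simple cycle passes through a hub at most once, so it uses at most two penalty edges of each group. The flow $g$ has at most $d$ units on penalty edges. Hence $a\le2W+d\le2\sigma+3d$, and $a\ge 6d$ implies $\sigma\ge a/4$.

Suppose that a group $K$ has penalty flow $a_K$, of which $\sigma_K$ is at special vertices. The probability that no special vertex is picked is $\prod_K(1-\sigma_K/a_K)\le e^{-\sigma/a}\le e^{-1/4}<4/5$. ◀

The next lemma shows that Lemma 4 applies to both test networks. Its second part explains why the coarse probe comes first: a small coarse violation lets us give the penalty edges a small capacity.

▶ **Lemma 14.** *The potential $p$ is $\Lambda$-optimal in the coarse network. If the coarse probe has $a<6\delta$, then $p$ is $4n^2\Lambda$-optimal in the fine network.*

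**Proof.** Take a flow of $G[A,L]$ that is $2n\theta$-optimal for $p$. Keep the edges of $Z$ at $x$, and set the other discarded loops to the bounds given by the signs of their costs. The imbalances within each contracted vertex sum to zero, so we can cancel them on the penalty edges. This proves the first claim.

By Lemma 4, the result $\hat g$ of the coarse probe is $3n\Lambda$-optimal for $p$. Decompose $\hat g-g_1$. By Lemmas 12 and 13, $W\le\delta+6\rho\delta\le7\rho\delta$.

In every marked cycle, replace each bundle arc by the penalty edge in the same direction. Add the resulting cycles to $g_2$. Each penalty edge then carries at most $W+\lambda\le8\rho\delta$, so we obtain a flow $y$ of the fine network.

The penalty edges and the edges of $Z$ have $|c_p|\le\Lambda$. On all other edges, $y$ equals $\hat g$ minus the unmarked cycles. So a residual arc of $y$ on such an edge is either residual for $\hat g$ or lies on an unmarked cycle.

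An unmarked cycle has cost at least $-nD'$. Its arcs have $c_p\le3n\Lambda$, since their reversals are residual for $\hat g$. So each of its arcs has $c_p\ge-4n^2\Lambda$. ◀

### 4.2 Progress and Running Time

▶ **Lemma 15.** *Every round preserves the invariant. If a round returns $p$, then $\|p-p^*\|\le n^{O(1)}D$ on the vertices of $G$.*

**Proof.** A round without a fine probe changes neither $x$ nor $\alpha$, and we have already accounted for the new links.

After a fine probe, decompose $\hat g-g_2$, and let $f'$ be $f$ plus the unmarked cycles. By Lemma 13, $f'$ is a flow in $G^+$ that is $2nD'$-optimal for $p^*$. Note that $2nD'=32nD$.

Let $x'$ be the new pseudoflow. On the unfrozen edges, $x'-f'$ is the sum of the marked cycles. It is zero on the heavy minor edges, and it has total absolute value at most $\lambda$ on the light edges. So its load is at most $2W+\lambda\le2\sigma+5\lambda$.

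This is at most $2\rho a+5\lambda$. The special vertices have at most $2\rho$ penalty edges, so we also have $\sigma\le16\rho^2\delta$. Hence the load is at most $37\rho^2\delta\le\alpha/2$, and the invariant holds.

If $a=\lambda=0$, then $x'=f'$. This flow is $32nD$-optimal for $p^*$. It is $12n^3\Lambda$-optimal for $p$ by Lemmas 4 and 14, since the frozen edges have $|c_p|\le3\theta$. The proof of Lemma 3 applies to every gap of $p-p^*$ that has vertices of $G$ on both sides, and gives the claim. ◀

▶ **Lemma 16.** *The total number of edges selected during a phase is $O(n^2\log n)$.*

**Proof.** Consider a round with a fine probe that replaces $\alpha$ by $\alpha'$. Call an edge *current* in this round if $\alpha'/n^4\le u(e)\le\alpha$. Every such round at least halves $\alpha$, so an edge is current in $O(\log n)$ rounds of a phase.

The selected edges of capacity above $\delta/n^2$ are current. It remains to account for the $j$ additional edges.

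If $j>1$, then the preceding round had a fine probe with $a<12\lambda$. In that round $\lambda>0$, so it selected $j/2$ additional edges, each of capacity at least $\lambda/n^2$. It also set $\alpha'\le29\rho\lambda$. So those $j/2$ edges were current, and we charge the $j$ edges to them. ◀

**Proof of Lemma 5.** By Lemmas 12 and 13, every call of `activate` picks a passive special vertex with probability at least $1/5$. This can happen at most $\rho$ times. So the expected number of calls is at most $5\rho$.

A round that neither activates nor returns doubles $j$. Once $j\ge n^2$ we have $\lambda=0$, and the round must activate or return. So within a phase there is a call of `activate` in every $O(\log n)$ consecutive rounds. With probability at least $3/4$, the procedure therefore returns within $R$ rounds. At all times $D\le2n\theta(32n)^{\lceil\sqrt\rho\rceil}$, so Lemma 15 gives the stated accuracy.

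A round removes $O(n)$ edges from $Z$. Indeed, the probe returns a basic flow, and an activated vertex has edges of $Z$ only within its own group. By (G2), there are always $\tilde O(n\rho)$ edges outside $Z$. By (G3) and Lemma 8, solving the restricted network takes $O^*(\rho^2\sqrt n\cdot n\rho)$ expected time.

We keep $Z$, and the arcs of $Z$ that leave and enter each vertex, in search trees that are ordered by capacity and store sums. We also maintain the net outflow of $x$ at each vertex. We can then build a test network, and update $x$, in time nearly linear in the size of that network. This size is $O(n\rho^4)$ plus the number of selected edges.

There are $\tilde O(\sqrt\rho)$ phases, and starting one takes $\tilde O(n^2)$ time. By Lemma 16 the expected total time is

$$O^*\big(n^{3/2}\rho^4+n\rho^5+n^2\sqrt\rho\big)=O^*(n^{29/14}).$$

We stop the procedure at four times this bound. ◀

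## 5 Networks with Small Costs

In this section we prove Theorem 2. We use minimum-ratio cycles as in [4], and we contract edges of large weight as in the algorithm of [3] for strong components. Our weights need not form a flow; compare Li and Wice [14]. Each step changes one sampled edge, an idea used in [2].

We rely on two deterministic data structures. Both work on a graph with $m$ edges and polynomially bounded positive lengths $\ell$, under edge insertions and deletions. Both take $m^{1+o(1)}$ time to initialize and $m^{o(1)}$ amortized time per update. Distances ignore the directions of edges.

**Minimum-ratio cycles** [3, Section 3]. The edges also have gradients $g$. The structure maintains a closed walk whose ratio of signed gradient to length is within a factor $m^{o(1)}$ of the minimum over all circulations. The walk is represented by $m^{o(1)}$ edges and paths of explicitly maintained forests, whose edges are copies of edges of the graph. With dynamic trees we can therefore sample an edge of the walk in proportion to its length, in $m^{o(1)}$ time.

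**Vertex sparsifiers** [13, Theorem 1.1 and Section 4.3]. Vertices may also be added to a set $T$ of terminals. The structure explicitly maintains a graph of size $(|T|+1)m^{o(1)}$ on a subset of the vertices that contains $T$. Distances in this graph are at least those in the original graph. Between terminals they are larger by a factor of at most $m^{o(1)}$.

Write $|y|_\ell=\sum_e\ell(e)|y(e)|$. For a supply vector $b$, let $\mathrm{opt}(b)$ be the least value of $|y|_\ell$ over all vectors $y$, of arbitrary signs, with net outflow $b$. Section 5.1 proves the following lemma.

▶ **Lemma 17.** *Fix $\xi>0$. Suppose that a connected graph undergoes changes of lengths and moves of supply from one vertex to another. After $O(m^{1+\xi})$ preprocessing, we can maintain a list of shipments in $O(m^\xi)$ amortized time per update. Shipment $i$ sends an amount $a_i>0$ from $v_i$ to $w_i$ and has a price $d_i\ge\mathrm{dist}(v_i,w_i)$. The shipments together meet the supplies $b$, and $\sum_i a_id_i\le m^{o(1)}\mathrm{opt}(b)$.*

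▶ **Lemma 18.** *Consider a nondegenerate network with infinite capacities, integer costs of absolute value $m^{O(1)}$, and an optimal flow. For every fixed $\xi>0$ we can find $p^*$ with probability at least $9/10$ in $O(m^{1+\xi})$ time.*

**Proof.** The slacks $s=c_{p^*}$ are integers in $[0,S]$, for a known $S=m^{O(1)}$ with $S\ge1$. Let $X=m^3$. Let $\gamma=m^{o(1)}$ be sufficiently large, let $\kappa=1/(32\gamma^2)$, and let $\eta$ be the power of two in $(\kappa/8,\kappa/4]$.

*The state.* Each edge has a weight $x(e)$, initially $1/S$. An edge is *free* until its weight reaches $X$, and is *fixed* afterwards.

- For a free edge, $\ell(e)$ is the power of two in $[1/x(e),2/x(e))$, and $r(e)$ is $1/x(e)$ rounded with relative error at most $\eta$.
- For a fixed edge, $\ell(e)=1/(nX)$ and $r(e)=0$.

The gradients are $g=c-r$. In each component of the fixed edges we move the whole supply to one representative vertex. Call the resulting supply vector $b$.

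We stop when the fixed edges connect all the vertices, and return a potential that makes a spanning tree of them tight. Until then $b\neq0$, by nondegeneracy.

*A step.* A step picks at most one edge $e$ and a sign, and adds $\pm\eta/\ell(e)$ to $x(e)$. We skip the change if $e$ is fixed, or if the sign is negative and $x(e)\le1/S$. There are two cases.

1. If the maintained closed walk has ratio at most $-\kappa$, we sample an edge of it in proportion to length. The sign is the direction in which the walk traverses it.
2. Otherwise we sample a shipment $i$ in proportion to $a_id_i$. In a second cycle structure, which has all gradients zero, we temporarily insert an edge $(w_i,v_i)$ of length $d_i$ and gradient $-1$. The minimum ratio is then at most $-1/(2d_i)$. So the returned walk, scaled and without the new edge, sends one unit from $v_i$ to $w_i$ with length $d\le\gamma'd_i$, for a fixed $\gamma'=m^{o(1)}$. With probability $d/(\gamma'd_i)$ we sample an edge of it as in case 1.

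In either case the expected proposed change of $x$ is $\eta y/N$, for a vector $y$ and a number $N\ge|y|_\ell$. In case 1, $y$ is a circulation and $g\cdot y\le-\kappa N$. In case 2, $y$ has net outflow $b$ and $N\le\gamma\,\mathrm{opt}(b)$.

*The analysis.* We follow the process until it first fixes an edge of positive slack. Let $\nabla=s-r$. This vector is zero on the fixed edges, and $\nabla\cdot z=g\cdot z$ for every circulation $z$. We claim that $\nabla\cdot y\le-\kappa N$. This is clear in case 1.

In case 2, let $f$ be an optimal flow, and let $F=\sum\ell(e)f(e)$ over the free edges. Keep $f$ on the free edges, and complete it on a spanning forest of the fixed edges to a vector $y^*$ with net outflow $b$. No forest edge carries more than the total of $f$ over the free edges. So $\mathrm{opt}(b)\le|y^*|_\ell\le2F$, and $N\le 2\gamma F$.

By complementary slackness, $\nabla\cdot y^*=-\sum r(e)f(e)\le-F/4$. In case 2 every circulation $z$ satisfies $g\cdot z\le\gamma\kappa|z|_\ell$. Taking $z=y-y^*$ gives

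$$\nabla\cdot y\le-F/4+\gamma\kappa(2\gamma F+2F)\le-F/8\le-\kappa N .$$

Now let $\Phi=\sum_e\big(s(e)x(e)+\ln(2X/x(e))\big)$. All its terms are nonnegative, and initially $\Phi=O(m\log m)$.

A proposed change $\Delta$ on an edge $e$ changes $\Phi$ by at most $\nabla(e)\Delta+2\eta^2$. For a change that is made, this follows from $|\Delta|\le\eta x(e)$. For a skipped decrease it follows from $s(e)\le1/x(e)$, and for a fixed edge from $\nabla(e)=0$. So each step decreases $\Phi$ in expectation by at least $\eta\kappa-2\eta^2\ge\kappa^2/16$.

The expected number of steps is therefore $m^{1+o(1)}$. Fixing an edge of positive slack requires $\Phi\ge X$. Since $\Phi$ is a nonnegative supermartingale, this has probability $O(m\log m/X)$. Otherwise all fixed edges have slack zero, and the output is $p^*$. We rebuild the data structures every $m$ steps and impose a time limit. ◀

**Proof of Theorem 2.** Scale the capacities and supplies to integers. Replace each edge $(v,w)$ of finite capacity $u$ by a new vertex of supply $u$. This vertex has an uncapacitated edge to $w$ of the original cost, and one to $v$ of cost zero. Subtract $u$ from the supply of $v$. Then make the network nondegenerate by adding supplies as in Section 2, using uncapacitated edges to the absorbing vertex.

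Find $p^*$ by Lemma 18, and keep only the tight edges. If there are $m'$ of them, give them independent random costs in $\{1,\dots,4m'\}$ and apply Lemma 18 again.

With probability at least $3/4$ the new optimal flow is unique, as in [7]. Indeed, once the other costs are fixed, at most one cost of an edge allows both an optimal flow that uses the edge and one that does not. Also, distinct basic flows have distinct supports.

By nondegeneracy, the tight edges then form a spanning tree. Compute the flow on this tree for the unperturbed supplies. Its values are integers that differ from positive numbers by less than 1, so they are nonnegative. This gives a basic optimal flow of the original network. We check it against the computed potential $p^*$, and repeat if the check fails. ◀

### 5.1 Maintaining the Shipments

We first construct a linear routing with sparse columns, following the oblivious routing of [16]. Scale the lengths to be at least 1.

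For each $i\ge1$, take a sparse neighborhood cover [1]. This is a family of clusters, each spanned by a tree of radius $O(2^i\log m)$ around its center. Every ball of radius $2^i$ lies in a cluster, and every vertex lies in $O(\log m)$ clusters. Such a cover can be computed in near-linear time.

Let $\mu_i(v)$ be the probability distribution on these clusters in which a cluster $K$ has mass proportional to $\min(2^i,\mathrm{dist}(v,V\setminus K))$. At level 0 we use singletons. At the top level, which is $O(\log m)$, we use the connected components. For an edge $e=(v,w)$ we have $\|\mu_i(v)-\mu_i(w)\|_1=O(2^{-i}\ell(e)\log m)$.

For intersecting clusters $K$ and $K'$ of levels $i$ and $i+1$, a *segment* is a path from the center of $K$ to the center of $K'$ through the two trees. We give it a price of $O(2^i\log m)$ that bounds its length. A unit of supply at $v$ sends $\mu_i(v)(K)\,\mu_{i+1}(v)(K')$ along this segment.

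This defines a linear map $P$ from supplies to amounts on segments. It routes every supply vector that sums to zero on each component. Each column of $P$ has $O(\log^3m)$ nonzero entries. For an edge $e=(v,w)$, the total price of $P(\mathbf 1_v-\mathbf 1_w)$ is $O(\ell(e)\log^3m)$. By linearity, the total price of $Pb$ is $O(\log^3m)\,\mathrm{opt}(b)$.

**Proof of Lemma 17.** Let $k=m^{\xi/2}$. We describe a recursive structure for a graph $H$ of size at most $M$. Updates arrive in batches, after each of which the supplies can be routed. If $M\le k$, we recompute the flow given by $Pb$ after each batch. Otherwise we rebuild whenever the number of updates since the last rebuild would exceed $u=M/k$.

At a rebuild we compute $Pb$. We drop the $\Theta(u\log^3m)$ segments with the largest product of price and absolute amount. We add up the other segments into a flow $y$ on the edges of $H$. When an edge is later deleted or changed, we set $y$ to zero on it.

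The supplies that $y$ does not meet are nonzero on only $O(u\log^3m)$ vertices until the next rebuild. We make these vertices terminals of a vertex sparsifier of $H$, and route their supplies recursively in the sparsifier. The shipments are the edges that carry flow, at all levels of the recursion, priced at their lengths.

Let $b_0$ be the supply vector at the last rebuild, and let $b$ be the current one. Take an optimal routing of $b$, and restrict it to the edges that have not changed. Its net outflow $b_1$ differs from $b_0$ in $O(u)$ coordinates. So $Pb_0$ and $Pb_1$ differ on $O(u\log^3m)$ segments, and we drop at least that many.

The segments that we kept therefore have total price at most that of $Pb_1$, which is $O(\log^3m)\,\mathrm{opt}(b)$. So $|y|_\ell=O(\log^3m)\,\mathrm{opt}(b)$ at all times. The remaining supplies can be routed in $H$ at cost $\mathrm{opt}(b)+|y|_\ell$. Thus each level loses a factor of $m^{o(1)}$.

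The size decreases by a factor of $k/m^{o(1)}$ per level, so there are $O(1/\xi)$ levels. Between two rebuilds, a level spends $Mm^{o(1)}$ time and passes $um^{o(1)}$ updates to the next. The total loss is therefore $m^{o(1)}$, and the amortized time per update is $km^{o(1)}$. ◀
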